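# Identification of matrix-valued random fields with a Matérn-type germ from one solution of an elliptic boundary value problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, for a large class of non-Gaussian positive-definite matrix-valued random fields, almost every realization is determined by one solution of an elliptic Dirichlet problem, observed in the whole domain. For general coefficients this is false, whatever their regularity. The fields of the class are smooth nondegenerate functions of an arbitrary smoother random field and of independent copies of a stationary Gaussian field, whose spectral density is comparable to a Matérn density of order $\alpha$. The load is smooth and vanishes on no open set. In three-dimensional elasticity, one displacement field determines all 21 moduli, for every $\alpha>0$. For diffusion in dimension $d\ge2$, one potential determines the conductivity matrix if $\alpha>1/3$, and determines it up to a scalar function for every $\alpha>0$. The inverse map does not depend on the model. Hence, in the cases of full recovery, the law of the solution determines the law of the coefficient within the class. For a fixed model with $\alpha>1/3$ and a load without zeros, the inverse is Hölder continuous on sets of probability arbitrarily close to one. If the field is drawn from that model, the posterior given noisy point values contracts at an algebraic rate. The proofs recover the anisotropy from the poles of the local spectrum of the solution.

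### Notations

$\mathbb M_n^S$, $\mathbb M_n^+$: real symmetric, and symmetric positive-definite, $n\times n$ matrices.

$|\cdot|$: Euclidean or Frobenius norm. $\operatorname{adj}$: adjugate matrix. $a\odot b=\frac12(ab^T+ba^T)$.

$\mathcal B(x,r)$: open ball. $C^\gamma$: Hölder space of non-integer order $\gamma>0$.

$O(h^\infty)$: a quantity which is $O(h^k)$ for every $k$. $c$, $C$: positive constants that may change from line to line.

A prime marks an object attached to a second coefficient $K'$. It is never a derivative.

## 1 Introduction

The statistical inverse problem for a heterogeneous medium asks for the law of a matrix-valued random field $K$, given observations of the solution of
$$-\operatorname{div}(K\,e(u))=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D. \tag{1.1}$$
Here $e(u)$ is the gradient of a potential or the strain of a displacement, and the load $f$ is fixed. In three dimensions, one observes one function and looks for 6, or observes three and looks for 21. We show that, for a large class of random fields of finite smoothness, the problem nevertheless has a unique solution, and that even the individual realizations are determined.

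Concerning the models, Soize [22] constructed non-Gaussian positive-definite fields as nonlinear functions of Gaussian germs. Nouy and Soize [21] embedded these in a general class, with exponential and square type representations, and gave a parametrization and an identification procedure based on (1.1). They did not examine whether the solution determines the field or its law.

Concerning deterministic coefficients, one interior solution determines a scalar coefficient under suitable hypotheses [2, 9]. Bonito et al. [9] leave the matrix case open and point out that it calls for several loads. Bal and Uhlmann [7] use $d(d+3)/2$ solutions to reconstruct a scalar second-order operator up to its gauge. Bal, Monard and Uhlmann [6] use 13 displacement fields for a fully anisotropic elasticity tensor. Alberti, Sanna and Santacesaria [1] show that one random boundary experiment suffices for finite-dimensional classes of scalar conductivities.

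Concerning random coefficients, Cârstea [11] transfers deterministic uniqueness for the whole Dirichlet-to-Neumann map to uniqueness of laws. The small scales of one realization have been used to recover the covariance symbol of a random potential [19], the deformation of an isotropic field [4], and the diffusivity of an equation driven by white noise [3]. In these three works the recovered object is a deterministic parameter. Here it is the random realization itself, and the load carries no roughness.

The results concern:

(i) a class of rough non-Gaussian random fields, whose laws are dense among all laws of continuous coefficients (Section 2);

(ii) the local spectrum of the solution and its algebraic inversion (Sections 3 and 4);

(iii) the identification of the realization and of its law (Section 5);

(iv) stability and noisy observations (Section 6).

In (i), the fields are $K=F(W,Z)$. The components of $W$ are independent copies of a stationary Gaussian field with spectral density comparable to $(1+|\xi|)^{-d-2\alpha}$. The field $Z$ is smoother and otherwise arbitrary, and $F$ is smooth and submersive in $W$. The models of [21, 22] built on such a germ belong to this class.

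In (ii), we prove that at a point $x$ the small scales of $u$ have a spectrum proportional to $\Gamma_K^{-1}\Gamma_Q\Gamma_K^{-1}$. Here $\Gamma_K(\xi)$ is the acoustic matrix of $K(x)$, and $Q$ is an unknown matrix, positive definite where $e(u)\ne0$. Formulas of this type are classical as small-variance approximations in hydrology [5]. The present one holds pathwise and at any contrast. Its proof uses the ideas of paralinearization [10] and of controlled and truly rough paths [16, 17]. The poles of the spectrum give $K(x)$ up to a factor. Irreducibility of a determinant was used for another elastic inverse problem in [13].

Part (iii) contains the main result, Theorem 2. Suppose that $f$ is smooth and vanishes on no open set. Then $K$ is almost surely a function of $u$, for every $\alpha>0$ in three-dimensional elasticity and for $\alpha>1/3$ in diffusion. This function does not depend on $F$, on $\alpha$, on the spectral density or on the law of $Z$. In diffusion with $\alpha\le1/3$, we recover $K$ only up to a scalar function.

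In (iv), the model is fixed, $\alpha>1/3$ and $f$ has no zero. We prove a Hölder stability estimate, and an algebraic posterior contraction rate for a field drawn from the prior.

## 2 A class of rough non-Gaussian matrix-valued random fields

### 2.1 The boundary value problem and non-uniqueness for general coefficients

Let $D\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, and let $f\in C^\infty(\overline D;\mathbb R^q)$. The coefficient $K$ takes values in $\mathbb M_n^+$. We treat two cases.

- **(D) Diffusion:** $d\ge2$, $q=1$, $n=d$, $e(u)=\nabla u$ and $B_\xi v=v\xi$.
- **(E) Elasticity:** $d=q=3$, $n=6$, $e(u)=\frac12(\nabla u+\nabla u^T)$ and $B_\xi v=\xi\odot v$. The space $\mathbb M_3^S$ is identified isometrically with $\mathbb R^6$.

The $n\times q$ matrix $B_\xi$ is injective for every complex $\xi\neq0$. For a symmetric matrix $K$, put
$$\Gamma_K(\xi)=B_\xi^TKB_\xi,\qquad \Delta_K(\xi)=\det\Gamma_K(\xi).$$
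We write $e=e(u)$ and $\sigma=Ke$.

By the Lax–Milgram theorem and Korn's inequality, (1.1) defines a continuous map $\mathcal S:K\mapsto u$ from $C(\overline D;\mathbb M_n^+)$ to $H_0^1$. If $K\in C^\gamma(\overline D)$, Schauder theory [15] gives $u\in C^{1+\gamma}(\overline D)$. The norm of $u$ is controlled by $D$, $f$, $\|K\|_{C^\gamma}$ and the ellipticity constant. Local solutions with a smooth load have the same regularity in the interior.

**Proposition 1.** *Suppose that $f$ vanishes on no open set. Let $K\in C^\gamma(\overline D;\mathbb M_n^+)$, where $\gamma=\infty$ is allowed, and let $\lambda\in C_c^\infty(D)$ be nonnegative and nonzero. Then*
$$K^\lambda=K+\lambda\,\frac{|e|^2I_n-ee^T}{1+|e|^2}$$
*belongs to $C^\gamma(\overline D;\mathbb M_n^+)$, differs from $K$, and gives the same solution. If $K$ is random, then $K$ and $K^\lambda$ have different laws.*

*Proof.* We have $K^\lambda\ge K$ and $K^\lambda e=Ke$. If $e$ vanished on an open set, so would $f$. Hence $\int\operatorname{tr}K^\lambda>\int\operatorname{tr}K$. A real random variable cannot have the same law as one that is almost surely strictly larger. ∎

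Since $K\le K^\lambda\le K+CI_n$, this perturbation preserves lower bounds and the second moments of the logarithm. The exponential type class of [21] is therefore not identifiable as a whole.

### 2.2 Germs and rough coefficients

Let $\mathcal A=\{1\le|\xi|\le2\}$. Let $\mathcal D$ be the space of real, even, smooth functions on $\mathbb R^d$ supported in $\mathcal A$, and let $\check\psi$ be the inverse Fourier transform of $\psi$. The scale $h$ ranges over $\{2^{-j}:j\ge1\}$. Define the filter
$$\psi_hg(x)=\int_{|y|<h^{-1/2}}\check\psi(y)\,g(x-hy)\,dy,$$
which uses $g$ only on $\mathcal B(x,\sqrt h)$. The same notation is used for matrix-valued $\psi$.

The kernel $\check\psi$ decays rapidly and all its moments vanish. Taylor's formula therefore gives
$$\psi_hg=O(h^\gamma)\ \text{ if } g\in C^\gamma,\qquad \psi_hg=O(h^\infty)\ \text{ if } g\in C^\infty. \tag{2.1}$$
This does not require $\psi$ to be real or even. For a vector-valued $g$ and a given $\alpha>0$, define the local quadratic variation
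$$V_h(g;x,\psi,\tilde\psi)=\frac{h^{-2\alpha}}{|\mathcal B(x,\sqrt h)|}\int_{\mathcal B(x,\sqrt h)}\psi_hg(z)\,\big(\tilde\psi_hg(z)\big)^T\,dz .$$

**Definition 1.** A function $W:\overline D\to\mathbb R^m$ is a *germ of order $\alpha$* if it belongs to $C^\gamma(\overline D)$ for all $\gamma<\alpha$ and has the following property. There are $c,M>0$, an integer $\nu$ and even measurable functions $s_h:\mathcal A\to[c,1/c]$ such that
$$\Big|V_h(W;x,\psi,\tilde\psi)-I_m\int\psi\tilde\psi\,s_h\,d\xi\Big|\le M\,h^{1/4}\,\|\psi\|_{C^\nu}\|\tilde\psi\|_{C^\nu} \tag{2.2}$$
for all $h$, all $\psi,\tilde\psi\in\mathcal D$ and all $x\in D$ with $\operatorname{dist}(x,\partial D)>2\sqrt h$.

**Definition 2.** The set $\mathcal R_\alpha$ consists of the coefficients $K(x)=F(W(x),Z(x))$ such that:

- $W$ is a germ of order $\alpha$;
- $Z\in C^\beta(\overline D;\mathbb R^k)$ for some $\beta>\alpha$;
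- $F:\mathbb R^m\times\mathbb R^k\to\mathbb M_n^+$ is smooth, and its derivatives $\partial_1F,\dots,\partial_mF$ in the first $m$ variables span $\mathbb M_n^S$ at every point.

Both definitions are deterministic. The objects $m$, $k$, $\beta$, $F$ and $s_h$ may vary from one element of $\mathcal R_\alpha$ to another.

### 2.3 Gaussian germs

**Proposition 2.** *Let the components of $W$ be independent copies of a centered stationary Gaussian field on $\mathbb R^d$ with covariance $\int e^{it\cdot\xi}s(\xi)\,d\xi$, where*
$$c(1+|\xi|)^{-d-2\alpha}\le s(\xi)\le C(1+|\xi|)^{-d-2\alpha}. \tag{2.3}$$
*Then $W$ is almost surely a germ of order $\alpha$, with $s_h(\xi)=h^{-d-2\alpha}s(\xi/h)$ and with $\nu$ depending only on $d$ and $\alpha$.*

*Proof.* Since $\int|\xi|^{2\gamma}s\,d\xi<\infty$ for $\gamma<\alpha$, Kolmogorov's criterion gives the regularity. The integral $\int(1+|x|)^{-d-1}|W|\,dx$ has finite mean, so it is almost surely finite.

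Take $\nu\ge2(d+\alpha+1)$ and $\gamma>\alpha-1/8$. Normalize $\psi$ and $\tilde\psi$ in $C^\nu$, so that their kernels are bounded by $C(1+|y|)^{-\nu}$. Then $\psi_hW=O(h^\gamma)$, and removing the restriction $|y|<h^{-1/2}$ changes $\psi_hW$ by $O(h^{\nu/2-d})=O(h^{\alpha+1})$. Moving $x$ by at most $h$ changes $V_h$ by $O(h^{1/2+2\gamma-2\alpha})=O(h^{1/4})$. The constants here are almost surely finite. It thus suffices to prove (2.2) for the untruncated filters, at the $O(h^{-d})$ points of an $h$-net.

For these filters, the mean of $V_h$ is exactly $I_m\int\psi\tilde\psi s_h$. Fix a real even $\psi^0\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to 1 on $\mathcal A$. Let $W^h$ be the image of $W$ under the Fourier multiplier $\psi^0(h\xi)$. The untruncated filters take the same values on $W$ and on $W^h$. Hence the left side of (2.2) is at most a constant times
$$X_h(x)=\sum_{a,b}\iint(1+|y|)^{-\nu}(1+|\tilde y|)^{-\nu}\,|T_{ab}(x,y,\tilde y)|\,dy\,d\tilde y,$$
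where $T_{ab}$ is the centered average over $z\in\mathcal B(x,\sqrt h)$ of $h^{-2\alpha}W_a^h(z-hy)W_b^h(z-h\tilde y)$. The variable $X_h(x)$ does not depend on $\psi$ or $\tilde\psi$.

Let $c_h$ be the covariance function of a component of $W^h$. By Plancherel's identity and (2.3), $\int c_h^2\le Ch^{d+4\alpha}$. Wick's formula and the Cauchy–Schwarz inequality give
$$\mathbb E\,T_{ab}^2\le\frac{2h^{-4\alpha}}{|\mathcal B(x,\sqrt h)|}\int c_h^2\le Ch^{d/2}\le Ch .$$
All $L^p$ norms are equivalent on the second Wiener chaos. By Minkowski's inequality, $\|X_h(x)\|_{L^p}\le C_ph^{1/2}$. The probability that $X_h>h^{1/4}$ at some point of the net is thus $O(h^{p/4-d})$. Take $p>4d$ and apply the Borel–Cantelli lemma. ∎

### 2.4 Admissible random fields

A random field $K=F(W,Z)$ is called *admissible of order $\alpha$* if $W$ is as in Proposition 2, $F$ is as in Definition 2, and $Z$ is a random field with paths in $C^\beta(\overline D)$ for some $\beta>\alpha$. Nothing is assumed about the law of $Z$ or its dependence on $W$. By Proposition 2, $K\in\mathcal R_\alpha$ almost surely.

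Condition (2.3) holds for every Matérn covariance, with arbitrary correlation lengths and axes. The exponential covariance has $\alpha=1/2$. In the following examples, $\Lambda:\mathbb R^m\to\mathbb M_n^S$ is linear and onto.

*Exponential and square type representations.* Let $G=\Lambda W+G_1$, where $G_1$ is any symmetric random field with $C^\beta$ paths. Let $L\in C^\beta(\overline D)$ be upper triangular with positive diagonal. The fields of [21],
$$K=\frac1{1+\varepsilon}\,L^T\big(\varepsilon I_n+\mathcal E(G)\big)L,$$
are admissible whenever $\mathcal E:\mathbb M_n^S\to\mathbb M_n^+$ is a smooth local diffeomorphism. This covers the matrix exponential. It also covers the square type map when its diagonal nonlinearities are smooth with positive derivative, as in [22].

*Non-Gaussian Karhunen–Loève coordinates.* The covariance of $\Lambda W$ is of class $C^\beta$ for all $\beta<2\alpha$, and so are its eigenfunctions. One may therefore replace finitely many Karhunen–Loève coordinates of $\Lambda W$ by arbitrary random variables, such as polynomial chaos expansions. The change is absorbed in $G_1$.

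*Density.* Let $K$ be any random element of $C(\overline D;\mathbb M_n^+)$, and let $G_t$ be smooth approximations converging uniformly to $\log K$ as $t\to0$. The admissible fields $\exp(G_t+t\Lambda W)$ converge uniformly to $K$, almost surely.

## 3 Local spectrum of the solution

Fix $K=F(W,Z)\in\mathcal R_\alpha$, and put
$$K_a=\partial_aF(W,Z),\qquad\theta=\tfrac12\min(\alpha,1),\qquad\delta=\tfrac18\min(\theta,\beta-\alpha).$$
Fix a non-integer $\gamma\in(\alpha-\delta,\alpha)$, with $\gamma>1/3$ if $\alpha>1/3$.

Let $U$ be $D$ or a ball in $D$. All error terms below are uniform in $x$, as long as the filters only use values in $U$. They are also uniform for $\psi,\tilde\psi$ in bounded subsets of $\mathcal D$, that is, subsets bounded in every $C^k$ norm. In particular, the multipliers may depend on $x$ and on $K$.

### 3.1 Symbols with respect to a germ

**Definition 3.** Let $\mathfrak g(x,\xi)$ be a real $p\times m$ matrix, even and smooth in $\xi\ne0$. Assume that it and its $\xi$-derivatives are $C^\theta$ in $x$, uniformly on $\mathcal A$. A function $g\in C^\gamma(\overline U;\mathbb R^p)$ *has symbol* $\mathfrak g$ if
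$$\psi_hg(x)=\big(\psi\,\mathfrak g(x,\cdot)\big)_hW(x)+O(h^{\alpha+2\delta}). \tag{3.1}$$

Thus $W$ has symbol $I_m$. By (2.1), every function in $C^\beta$ has symbol $0$.

**Lemma 1.** *Let $g\in C^\gamma(\overline U)$, and let $\Psi$ be smooth near the range of $g$. Then*
$$\psi_h(\Psi(g))(x)=\mathrm d\Psi(g(x))\,\psi_hg(x)+O(h^{\alpha+2\delta}). \tag{3.2}$$
*If $g$ has symbol $\mathfrak g$, then $\Psi(g)$ has symbol $\mathrm d\Psi(g)\mathfrak g$. In particular, $K$ has symbol $(K_1,\dots,K_m)$.*

*Proof.* Let $p$ be the Taylor polynomial of $g$ at $x$ of degree $\lfloor\gamma\rfloor$. For $z$ near $x$, we have $g(z)-p(z)=O(|z-x|^\gamma)$. Both $g(z)$ and $p(z)$ are within $O(|z-x|^\theta)$ of $g(x)$. Hence
$$\Psi(g(z))=\Psi(p(z))+\mathrm d\Psi(g(x))\,(g(z)-p(z))+O(|z-x|^{\gamma+\theta}).$$
Apply the filter. The smooth functions $p$ and $\Psi(p)$ contribute $O(h^\infty)$, and $\gamma+\theta\ge\alpha+2\delta$. ∎

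**Lemma 2.** *If $g$ has symbol $\mathfrak g$, then*
$$V_h(g;x,\psi,\tilde\psi)=\int\psi\tilde\psi\;\mathfrak g(x,\xi)\mathfrak g(x,\xi)^T\,s_h\,d\xi+O(h^\delta). \tag{3.3}$$
*In particular, any symbol of the zero function vanishes on $U\times\mathcal A$.*

*Proof.* For $z\in\mathcal B(x,\sqrt h)$, the multipliers $h^{-\theta/2}\psi\,(\mathfrak g(z,\cdot)-\mathfrak g(x,\cdot))$ stay in a bounded set. Since $\gamma+\theta/2\ge\alpha+2\delta$, (2.1) and (3.1) give
$$\psi_hg(z)=\big(\psi\,\mathfrak g(x,\cdot)\big)_hW(z)+O(h^{\alpha+2\delta}).$$
The main term is $O(h^\gamma)$, so the remainder contributes $O(h^{\gamma-\alpha+2\delta})=O(h^\delta)$ to $V_h$. Now apply (2.2) to each entry. The last assertion follows from $s_h\ge c$, by taking $\tilde\psi=\psi$ and $h\to0$. ∎

The next lemma shows that $K$ satisfies no polynomial relation on any ball.

**Lemma 3.** *For every nonzero polynomial $P$ on $\mathbb M_n^S$, there are $c,L>0$ such that*
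$$\sup_{\mathcal B(x,r)}|P(K)|\ge cr^L$$
*whenever $r\le1$ and $\mathcal B(x,r)\subset D$. The exponent $L$ depends only on $\alpha$, $\beta$ and the degree of $P$.*

*Proof.* We use induction on the degree, the case of constants being clear. Apply the induction hypothesis to a nonzero partial derivative of $P$. This gives $y\in\mathcal B(x,r/2)$ with $|\mathrm dP(K(y))|\ge cr^{L_1}$.

Since the $K_a$ span $\mathbb M_n^S$, the symbol of $P(K)$ has norm at least $c|\mathrm dP(K)|$. For $\sqrt h<r/4$, Lemma 2 at $y$ gives
$$cr^{2L_1}\le Ch^{-2\alpha}\sup_{\mathcal B(x,r)}|P(K)|^2+Ch^\delta .$$
Choose $h$ comparable to a small multiple of $r^{\max(2,\,2L_1/\delta)}$. ∎

### 3.2 Symbols of the strain and of the stress

Let $J(x)$ be the $n\times m$ matrix with columns $K_a(x)e(x)$, and let $Q=JJ^T$. For $y\in\mathbb R^n$, the spanning condition gives
$$y^TQy=\sum_a\big(\operatorname{tr}(K_a\,(y\odot e))\big)^2\ge c\,|y\odot e|^2\ge c\,|e|^2|y|^2. \tag{3.4}$$
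Define
$$\Pi_x(\xi)=B_\xi\Gamma_{K(x)}^{-1}B_\xi^T,\qquad S_x(\xi)=\Gamma_{K(x)}^{-1}\,\Gamma_{Q(x)}\,\Gamma_{K(x)}^{-1}.$$

**Proposition 3.** *Let $u\in C^{1+\gamma}(\overline U)$, and suppose that $\operatorname{div}\sigma\in C^\infty(\overline U)$. Then $e$ and $\sigma$ have the symbols*
$$\mathfrak e=-\Pi J,\qquad\mathfrak s=(I_n-K\Pi)J .$$
*If $e(x)\ne0$, the range of $\mathfrak s(x,\xi)$ is $\ker B_\xi^T$. Moreover,*
$$V_h(e;x,\psi,\tilde\psi)=\int\psi\tilde\psi\;B_\xi S_x(\xi)B_\xi^T\,s_h\,d\xi+O(h^\delta). \tag{3.5}$$

*Proof.* Integration by parts in the definition of the filter produces boundary terms of size $O(h^\infty)$. For a matrix multiplier $\phi$, this has two consequences:

- if $\phi B_\xi=0$, then $\phi_he=O(h^\infty)$, because $e=e(u)$;
- if $\phi=\phi_1B_\xi^T$ with $\phi_1$ smooth and supported in $\mathcal A$, then $\phi_h\sigma=O(h^\infty)$, because $\operatorname{div}\sigma$ is smooth.

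Fix $x$ and take $\phi=\psi\Pi_x$. The second fact and (3.2), applied to the product $\sigma=Ke$, give
$$(\phi K(x))_he(x)+(\phi J(x))_hW(x)=O(h^{\alpha+2\delta}).$$
Since $\Pi_xK(x)B_\xi=B_\xi$, the first fact shows that $(\phi K(x))_he=\psi_he+O(h^\infty)$. This proves the formula for $\mathfrak e$. Lemma 1 gives the formula for $\mathfrak s$, and Lemma 2 gives (3.5).

Finally, $I_n-K\Pi$ is a projection onto $\ker B_\xi^T$. By (3.4), $J(x)$ is onto when $e(x)\ne0$. ∎

## 4 Algebraic inversion of the local spectrum

In this section $K$, $K'$, $Q$ and $Q'$ are constant matrices. We recover $K$ up to a factor from $\Gamma_K^{-1}\Gamma_Q\Gamma_K^{-1}$, with no information on $Q$ other than positivity.

### 4.1 Generic elasticity tensors

**Lemma 4.** *In case (E), there is a nonzero polynomial $P_0$ on $\mathbb M_6^S$ such that $P_0(K)\ne0$ implies the following.*

*(i) The gradient of $\Delta_K$ does not vanish at any zero of $\Delta_K$ in $\mathbb C^3\setminus\{0\}$.*

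*(ii) If a constant matrix $T$ satisfies $T\Gamma_K(\xi)=\Gamma_K(\xi)T^T$ for all $\xi$, then $T$ is scalar.*

*(iii) If $v^TT\Gamma_K(\xi)v$ is invariant under the exchange of $\xi$ and $v$, then $T$ is scalar.*

*Proof.* (i) For complex $\xi\ne0$, the matrix $B_\xi$ has a left inverse. So $K\mapsto\Gamma_K(\xi)$ maps the complex symmetric $6\times6$ matrices onto the complex symmetric $3\times3$ matrices. By parametric transversality, for almost every complex $K$ the map $\xi\mapsto\Gamma_K(\xi)$ is transverse to all rank strata, on each of the three standard affine charts of the projective plane.

The strata of rank at most one have codimension at least three, so they are avoided. Transversality to the stratum of rank two then gives (i). Thus the discriminant of $\Delta_K$ is a nonzero polynomial in $K$.

(ii), (iii) Each condition on $T$ is a linear system whose coefficients are linear in $K$. Scalar matrices always solve it, since $\Gamma_K$ is symmetric and $B_\xi v=B_v\xi$. It suffices to find one $K$ with no other solution, for then some $8\times8$ minor of the system is a nonzero polynomial in $K$.

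Take $K=2I_6$, so that $\Gamma_K=|\xi|^2I_3+\xi\xi^T$. These matrices span $\mathbb M_3^S$. A matrix $T$ as in (ii) is therefore symmetric and commutes with all symmetric matrices, so it is scalar. The condition in (iii) reads
$$|\xi|^2\,v^TTv-|v|^2\,\xi^TT\xi+(\xi\cdot v)\,v^T(T-T^T)\xi=0 .$$
For orthonormal $\xi$ and $v$, it gives $v^TTv=\xi^TT\xi$. Any two unit vectors of $\mathbb R^3$ have a common orthogonal, so the symmetric part of $T$ is scalar. The last term then forces $T=T^T$.

Let $P_0$ be the product of the discriminant and of the two minors. ∎

In case (D), put $P_0=1$. In both cases, $\Delta_K$ is irreducible over $\mathbb R$ when $K\in\mathbb M_n^+$ and $P_0(K)\neq0$. In case (D), it is a definite quadratic form in at least two variables. In case (E), it defines a smooth plane curve, so it is even irreducible over $\mathbb C$.

### 4.2 Recovery of the acoustic matrix

We use a theorem of Józefiak [18, Theorem 3.1]. Let $X$ be a symmetric matrix over a polynomial ring $\mathbb R[\xi]$, and suppose that the entries of $\operatorname{adj}X$ generate a proper ideal of height three. Then every symmetric polynomial matrix $N$ with $\operatorname{tr}(N\operatorname{adj}X)=0$ has the form $N=TX+XT^T$, with $T$ a polynomial matrix. This is exactness at the first term of his resolution of that ideal.

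**Proposition 4.** *Let $K,K',Q\in\mathbb M_n^+$ and $Q'\in\mathbb M_n^S$, with $P_0(K)\ne0$. Let $p_1,p_2$ be real polynomials not divisible by $\Delta_K$. If*
$$p_1\,\Gamma_K^{-1}\Gamma_Q\Gamma_K^{-1}=p_2\,\Gamma_{K'}^{-1}\Gamma_{Q'}\Gamma_{K'}^{-1}, \tag{4.1}$$
*then $K'$ is a scalar multiple of $K$.*

*Proof.* Taking determinants gives $p_1^q\Delta_Q\Delta_{K'}^2=p_2^q\Delta_{Q'}\Delta_K^2$. If $\Delta_K$ did not divide $\Delta_{K'}$, then $\Delta_K^2$ would divide the nonzero polynomial $\Delta_Q$, whose degree is too small. Hence $\Delta_{K'}=c_0\Delta_K$ with $c_0>0$. This settles case (D).

In case (E), write
$$\Gamma=\Gamma_K,\qquad\Delta=\Delta_K,\qquad N=\Gamma_Q,\qquad A=\operatorname{adj}\Gamma,$$
and likewise with primes. Since $\partial_j\Delta=\operatorname{tr}(A\,\partial_j\Gamma)$, Lemma 4(i) shows that $A(\xi)\ne0$ for every complex $\xi\ne0$. So the entries of $A$ generate an ideal of height three. At each point of the cone $\mathcal C=\{\xi\in\mathbb C^3\setminus\{0\}:\Delta(\xi)=0\}$, the matrix $A$ has rank one, and $A=vv^T$ for some complex vector $v$.

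We claim that $\Delta$ divides $\Gamma'A$. There are two cases.

*First case: $\Delta$ does not divide $\operatorname{tr}(AN)$.* Equation (4.1) reads $c_0^2p_1ANA=p_2A'N'A'$. On $\mathcal C$ we have $ANA=\operatorname{tr}(AN)A$ and $\Gamma'A'=0$. Multiplying on the left by $\Gamma'$ gives $p_1\operatorname{tr}(AN)\,\Gamma'A=0$ on $\mathcal C$. The claim follows from the irreducibility of $\Delta$.

*Second case: $\Delta$ divides $\operatorname{tr}(AN)$.* By degree, $\operatorname{tr}(AN)=3\lambda\Delta$ for a constant $\lambda$. Thus $\operatorname{tr}(A(N-\lambda\Gamma))=0$, and Józefiak's theorem gives
$$N-\lambda\Gamma=T\Gamma+\Gamma T^T.$$
Keeping the terms of degree two, we may take $T$ constant. The left side is $\Gamma_{Q-\lambda K}$, so $v^TT\Gamma(\xi)v$ is invariant under the exchange of $\xi$ and $v$. By Lemma 4(iii), $T$ is scalar. Hence $N=\mu\Gamma$, with $\mu>0$.

Equation (4.1) now reads $\mu p_1\Gamma'A\Gamma'=p_2\Delta N'$. On $\mathcal C$, this gives $p_1(\Gamma'v)(\Gamma'v)^T=0$, hence $p_1\Gamma'A=0$. The claim follows again.

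Both $\Gamma'A$ and $\Delta$ have degree six. So $\Gamma'A=\Delta T_1$ with $T_1$ constant, that is, $\Gamma'=T_1\Gamma$. Since $\Gamma'$ is symmetric, Lemma 4(ii) gives $\Gamma'=\rho\Gamma$ for a scalar $\rho$.

Finally, let $b$ be the bilinear form of $K'-\rho K$. It satisfies $b(\xi\odot v,\xi\odot v)=0$ for all $\xi,v$. Apply this with both vectors equal to $\xi+tv$. The coefficient of $t^2$ gives $b(\xi\xi^T,vv^T)=0$. Matrices of rank one span $\mathbb M_3^S$, so $b=0$. ∎

## 5 Identification of the realization and of its law

### 5.1 Identification of the anisotropy

This step is local. It requires no knowledge of the load or of the boundary conditions.

**Theorem 1.** *Consider case (D) or (E). Let $K\in\mathcal R_\alpha$ and $K'\in\mathcal R_{\alpha'}$, with $\alpha,\alpha'>0$. Let $O\subset D$ be open, and let $u\in H^1_{\rm loc}(O)$ be such that $\operatorname{div}(Ke)$ and $\operatorname{div}(K'e)$ are smooth in $O$. Then $K'(x)$ is a scalar multiple of $K(x)$ at every $x\in O$ where $e(x)\ne0$. If there is such a point, then $\alpha=\alpha'$.*

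*Proof.* Let $U$ be a ball with closure in $O$ on which $e\ne0$. Proposition 3 applies to both coefficients. By (3.4) and (3.5), for $\psi\neq0$ and small $h$, the average of $|\psi_he|^2$ over $\mathcal B(x,\sqrt h)$ is comparable both to $h^{2\alpha}$ and to $h^{2\alpha'}$. Hence $\alpha=\alpha'$.

Along a subsequence of scales, $s_h$ and $s_h'$ converge weakly-$*$ in $L^\infty(\mathcal A)$. Their limits $s_0$ and $s_0'$ are even and bounded away from zero. The left side of (3.5) is the same for both coefficients. Since $\psi$ and $\tilde\psi$ are arbitrary and $B_\xi$ is injective, for every $x\in U$ we have
$$s_0\,S_x=s_0'\,S_x'\quad\text{almost everywhere in }\mathcal A .$$
So $s_0/s_0'$ agrees almost everywhere with the rational function $\operatorname{tr}S_x'/\operatorname{tr}S_x$. This rational function is therefore independent of $x$. Write it as $p_1/p_2$, with $p_1,p_2$ nonzero polynomials. Then $p_1S_x=p_2S_x'$ for all $x\in U$.

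The product $p_1p_2$ has finitely many irreducible factors. For each such factor $p$, the matrices $H\in\mathbb M_n^S$ with $\Delta_H\in\mathbb Rp$ form a proper algebraic subset. This is clear in case (D). In case (E), it follows because $\Delta_{2I_6}=2|\xi|^6$ is reducible.

By Lemma 3, there is thus a dense set of points $x\in U$ at which $P_0(K(x))\ne0$ and $\Delta_{K(x)}$ divides neither $p_1$ nor $p_2$. Proposition 4 applies at these points, and continuity gives the conclusion on all of $U$. ∎

### 5.2 Identification of the scalar factor

If $K'=(1+w)K$ gives the same solution for the same load, then $\operatorname{div}(w\sigma)=0$. We prove two lemmas about this equation. In both, a subscript $\eta$ denotes convolution with a standard mollifier $\phi_\eta$ of radius $\eta$. The first lemma uses the roughness of the stress once more.

**Lemma 5.** *Consider case (E), with $K\in\mathcal R_\alpha$ and $\alpha>0$. Suppose that $-\operatorname{div}\sigma=f$ in an open set where $f$ has no zero. If $w$ is Hölder continuous and $\operatorname{div}(w\sigma)=0$ in this set, then $w=0$ there.*

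*Proof.* Suppose not. Since $e$ vanishes on no open subset, there is a ball $U$ on whose closure $w$ and $e$ have no zero.

*Step 1: $\det\sigma$ is not identically zero on $U$.* Otherwise, take a nonzero polynomial $P$ of least degree with $P(\sigma)=0$ on $U$. Lemmas 1 and 2 give $\mathrm dP(\sigma)\mathfrak s=0$. By Proposition 3, the range of $\mathfrak s(x,\xi)$ is $\{\tau\in\mathbb M_3^S:\tau\xi=0\}$. As $\xi$ varies, these spaces span $\mathbb M_3^S$. So $\mathrm dP(\sigma)=0$ on $U$, which contradicts minimality. We shrink $U$ so that $\sigma$ is invertible on $\overline U$.

*Step 2: $w\in C^1$ and $\nabla w=w\,\sigma^{-1}f$.* The two divergence equations give
$$\int(w(y)-w(x))\,\sigma(y)\nabla\phi_\eta(x-y)\,dy=w(x)f_\eta(x).$$
Suppose that $w$ is locally Hölder continuous with exponent $t\le1$. Replacing $\sigma(y)$ by $\sigma(x)$ gives
$$\sigma\nabla w_\eta=wf_\eta+O(\eta^{t+\theta-1}).$$
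If $t+\theta\le1$, then $\nabla w_\eta=O(\eta^{t+\theta-1})$, so $w$ is locally Hölder continuous with exponent $t+\theta$. After finitely many repetitions we have $t+\theta>1$, and we let $\eta\to0$.

*Step 3: contradiction.* The nonzero field $g=\sigma^{-1}f$ is the gradient of $\log|w|$. Let $P_\xi$ be the orthogonal projection onto $\xi^\perp$. Integration by parts gives $(\psi P_\xi)_hg=O(h^\infty)$. So, if $\mathfrak g$ is the symbol of $g$, the zero function has symbol $P_\xi\mathfrak g$. By Lemma 2, $P_\xi\mathfrak g=0$.

By Lemma 1, the columns of $\mathfrak g$ are the vectors $-\sigma^{-1}\tau g$, where $\tau$ runs over the columns of $\mathfrak s$. Hence $P_\xi\sigma^{-1}\tau g=0$ for every symmetric $\tau$ with $\tau\xi=0$.

At a point of $U$, choose $\xi\in\mathcal A$ not parallel to $g$ and with $\xi^T\sigma\xi\ne0$. Take $\tau=P_\xi$. Then $P_\xi g=\lambda\sigma\xi$ for some $\lambda$. The scalar product with $\xi$ gives $\lambda=0$. So $g$ is parallel to $\xi$, a contradiction. ∎

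The second lemma holds in both cases and is quantitative. It is a weighted estimate of the kind used in [2]. Its proof combines renormalization [14] with the commutator estimate of Constantin, E and Titi [12].

**Lemma 6.** *Let $1/3<\mu<1$, and let $K,K'\in C^\mu(\overline D;\mathbb M_n^+)$ have solutions $u,u'$ of (1.1). Put*
$$w=\frac{\operatorname{tr}K'}{\operatorname{tr}K}-1,\qquad H=K'e'-(1+w)Ke .$$
*Then*
$$\int_D|w|\,|e|^2\,dx\le C\,\|H\|_\infty^{(3\mu-1)/(4\mu)}. \tag{5.1}$$
*The constant depends only on $D$, $f$, $\mu$, and the $C^\mu$ norms and ellipticity constants of $K$ and $K'$.*

*Proof.* We may assume that $\|H\|_\infty$ is small. Fix a component $u_i$, and let $b$ and $H_i$ be the corresponding rows of $\sigma$ and $H$. In case (D), these are $\sigma$ and $H$ themselves. Then $\operatorname{div}b=-f_i$ and $\operatorname{div}(wb+H_i)=0$. At distance more than $\eta$ from $\partial D$,
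$$\operatorname{div}(w_\eta b_\eta)=-\operatorname{div}\tau,\qquad\tau=(wb)_\eta-w_\eta b_\eta+(H_i)_\eta .$$
We have the identity
$$(wb)_\eta-w_\eta b_\eta=\int\phi_\eta(y)\,(w(\cdot-y)-w)(b(\cdot-y)-b)\,dy-(w_\eta-w)(b_\eta-b).$$
It gives $|\tau|\le C\eta^{2\mu}+\|H\|_\infty$. Also, $|\nabla w_\eta|\le C\eta^{\mu-1}$.

For $0<\ell<1$, let $\zeta(t)=(t^2+\ell^2)^{1/2}$. Then $|\dot\zeta|\le1$ and $|\ddot\zeta|\le1/\ell$. Both $\zeta-|t|$ and $\zeta-t\dot\zeta$ lie in $[0,\ell]$. The chain rule gives
$$\operatorname{div}(\zeta(w_\eta)b_\eta)=-\dot\zeta(w_\eta)\operatorname{div}\tau-\big(\zeta(w_\eta)-w_\eta\dot\zeta(w_\eta)\big)(f_i)_\eta .$$
Let $\chi$ be a cutoff equal to 0 within distance $2\eta$ of $\partial D$ and to 1 beyond distance $3\eta$, with $|\nabla\chi|\le C/\eta$. Since $u_i$ is Lipschitz and vanishes on $\partial D$, the functions $\chi u_i$ are uniformly Lipschitz.

Test the last identity with $\chi u_i$ and sum over $i$. The boundary layer has measure $O(\eta)$, so
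$$\int_D|w|\,Ke\cdot e\,dx\le C\Big(\ell+\eta^\mu+\ell^{-1}\eta^{\mu-1}\big(\eta^{2\mu}+\|H\|_\infty\big)\Big).$$
Take $\ell=\eta^{(3\mu-1)/2}$. Then take $\eta=\|H\|_\infty^{1/(2\mu)}$, or let $\eta\to0$ if $H=0$. ∎

### 5.3 Identifiability of the random field

Put $\mathcal R=\bigcup_{\alpha>0}\mathcal R_\alpha$ in case (E), and $\mathcal R=\bigcup_{\alpha>1/3}\mathcal R_\alpha$ in case (D).

**Theorem 2.** *Suppose that $f\in C^\infty(\overline D)$ vanishes on no open set.*

*(i) The solution map $\mathcal S$ of (1.1) is injective on $\mathcal R$.*

*(ii) Let $K$ be an admissible random field, of any order in case (E) and of order $\alpha>1/3$ in case (D). Then $K=(\mathcal S|_{\mathcal R})^{-1}(u)$ almost surely, and $K$ coincides almost surely with a Borel function of $u$.*

*(iii) For any two such random fields, possibly with different germs and different maps $F$,*
$$\|\operatorname{Law}(K)-\operatorname{Law}(K')\|_{\rm TV}=\|\operatorname{Law}(u)-\operatorname{Law}(u')\|_{\rm TV}.$$
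*In particular, the law of $u$ determines the law of $K$ among these fields.*

*Proof.* (i) Let $K,K'\in\mathcal R$ have the same solution. The set $\{e\ne0\}$ is dense, so Theorem 1 gives $K'=(1+w)K$ on $\overline D$. The function $w=\operatorname{tr}K'/\operatorname{tr}K-1$ is Hölder continuous and $\operatorname{div}(w\sigma)=0$.

In case (E), Lemma 5 gives $w=0$ on the dense set $\{f\ne0\}$. In case (D), Lemma 6 with $H=0$ gives $w=0$ on the dense set $\{e\ne0\}$. Hence $K=K'$.

(ii), (iii) The pairs $(W,Z)$ which satisfy Definitions 1 and 2, with the given $\alpha$, $\beta$, $\nu$ and $s_h$, form a Borel subset of $C(\overline D;\mathbb R^{m+k})$. It has probability one by Proposition 2, so it contains a $\sigma$-compact set of probability one. The image of the latter under $F$ is a $\sigma$-compact subset of $\mathcal R$.

Take the union of two such subsets, one for each random field. The map $\mathcal S$ is continuous and injective on this union, so it is a Borel isomorphism onto its image. Both assertions follow. This last passage from injectivity to laws is the standard one, also used in [11]. ∎

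## 6 Stability and noisy observations

### 6.1 Hölder stability

Fix $F$, $\alpha$, $\beta$, $\nu$ and the functions $s_h$, and let $\gamma$ be as in Section 3. Let $\mathcal R(M)$ be the set of the coefficients $F(W,Z)\in\mathcal R_\alpha$ for which (2.2) holds with the constant $M$, and
$$\|W\|_{C^\gamma(\overline D)}+\|Z\|_{C^\beta(\overline D)}\le M .$$
For an admissible random field with these data, the conditions hold with probability tending to one as $M\to\infty$. By compactness of the range of $(W,Z)$, the ellipticity and the spanning condition are uniform on $\mathcal R(M)$. All the constants of Section 3 are therefore uniform on $\mathcal R(M)$, with $U=D$.

**Theorem 3.** *Consider case (D) or (E), and suppose that $f$ has no zero in $\overline D$. There is $\kappa>0$, independent of $M$, such that for all $K,K'\in\mathcal R(M)$,*
$$\Big\|\frac K{\operatorname{tr}K}-\frac{K'}{\operatorname{tr}K'}\Big\|_{L^\infty(D)}\le C_M\|u-u'\|_{L^2(D)}^\kappa .$$
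*If $\alpha>1/3$, then also*
$$\|K-K'\|_{L^\infty(D)}\le C_M\|u-u'\|_{L^2(D)}^\kappa . \tag{6.1}$$

*Proof.* Let $\|u-u'\|_{L^2}\le\epsilon$, with $\epsilon>0$ small. The exponents $\kappa_j$ and $L_j$ below are positive and independent of $M$. Interpolation with $C^{1+\gamma}$ gives $\|e-e'\|_\infty\le C\epsilon^{\kappa_1}$.

*Step 1: the local spectra are close.* Fix a nonzero $\psi\in\mathcal D$, and put $\Sigma_x=B_\xi(S_x-S_x')B_\xi^T$. For each entry $(i,j)$, use (3.5) for both coefficients with $\tilde\psi=\psi\,(\Sigma_x)_{ij}$. Since the functions $s_h\ge c$ are the same for both, subtraction gives
$$\int\psi^2|\Sigma_x|^2\,d\xi\le C\big(h^\delta+h^{-2\alpha}\epsilon^{\kappa_1}\big)\qquad\text{if }\operatorname{dist}(x,\partial D)>2\sqrt h .$$
Let $\Phi(K,K',Q,Q')$ be the Euclidean norm of the coefficients of the polynomial matrix
$$\Delta_K^2\Delta_{K'}^2\big(\Gamma_K^{-1}\Gamma_Q\Gamma_K^{-1}-\Gamma_{K'}^{-1}\Gamma_{Q'}\Gamma_{K'}^{-1}\big).$$
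Choose $h$ comparable to $\epsilon^{\kappa_1/(2\alpha+\delta)}$. Norms on a finite-dimensional space are equivalent, so $\Phi\le C\epsilon^{\kappa_2}$ at all points at distance more than $C\epsilon^{\kappa_2}$ from $\partial D$.

*Step 2: a weighted bound on the anisotropy.* Put $\omega=|K/\operatorname{tr}K-K'/\operatorname{tr}K'|$. Consider the locally closed semialgebraic set where $K,K'$ are positive definite and $Q,Q'$ are positive semidefinite. On this set, $\Phi$ and
$$G=P_0(K)\,\lambda_{\min}(Q)\,\omega$$
are continuous and semialgebraic. By Proposition 4 with $p_1=p_2=1$, $\Phi=0$ implies $G=0$.

Under these hypotheses, Łojasiewicz's theorem [8, Theorem 2.6.6] states that some power of $G$ equals $\Phi$ times a continuous function. That function is bounded on compact subsets. With (3.4), we obtain
$$|P_0(K(x))|\,|e(x)|^2\,\omega(x)\le C\epsilon^{\kappa_3} \tag{6.2}$$
at the points of Step 1.

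*Step 3: removal of the weight.* Let $\mathcal B(y,r)\subset D$. Test (1.1) with $f$ times a bump function adapted to this ball. Since $|f|\ge c$, this gives
$$\int_{\mathcal B(y,r)}|e|\,dx\ge c\,r^{d+1}. \tag{6.3}$$
Now let $x\in\overline D$, and let $r$ be small. The ball $\mathcal B(x,r)$ contains a ball of radius $cr$ lying in $D$ at distance at least $cr$ from $\partial D$. By (6.3) and Hölder continuity, this ball contains one of radius $cr^{1/\theta}$ on which $|e|\ge cr$. By Lemma 3, the last ball contains a point where $|P_0(K)|\,|e|^2\ge cr^{L_2}$.

Apply (6.2) at that point. Since $\omega$ is bounded in $C^\theta$, we get
$$\omega(x)\le C\big(r^\theta+r^{-L_2}\epsilon^{\kappa_3}\big)\qquad\text{for }r\ge C\epsilon^{\kappa_2}.$$
Taking for $r$ a small power of $\epsilon$ gives $\|\omega\|_\infty\le C\epsilon^{\kappa_4}$. This is the first assertion.

*Step 4: the scalar factor.* Let $\alpha>1/3$. In Lemma 6 we have $|H|\le C(|e-e'|+\omega)$, so $\int|w||e|^2\le C\epsilon^{\kappa_5}$.

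Put $a=\|w\|_\infty$. Then $|w|\ge a/2$ on some ball in $D$ of radius $r=ca^{1/\theta}$. By (6.3) and the Cauchy–Schwarz inequality, the integral of $|e|^2$ over this ball is at least $cr^{d+2}$. Hence $a^{1+(d+2)/\theta}\le C\epsilon^{\kappa_5}$. Since $|K-K'|\le C(\omega+|w|)$, (6.1) follows. ∎

### 6.2 Posterior contraction for one specimen

Let $K$ be admissible. One realization is observed through
$$Y_j=u(X_j)+\varepsilon_j,\qquad j=1,\dots,N.$$
The points $X_j$ are uniform in $D$ and the errors $\varepsilon_j$ are standard Gaussian vectors. They are independent of each other and of $(W,Z)$. Let $\pi_N$ be the conditional law of $K$ given these data. As is usual for nonlinear inverse problems [20], we combine a regression estimate with stability.

**Theorem 4.** *Consider case (D) or (E). Suppose that $\alpha>1/3$ and that $f$ has no zero in $\overline D$. For every $a<\kappa/(d+2)$,*
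$$\mathbb E\,\pi_N\big\{K':\|K'-K\|_{L^\infty(D)}>N^{-a}\big\}\longrightarrow0,$$
*where the expectation is over both $K$ and the data.*

*Proof.* Extend $u$ by zero, and partition $\mathbb R^d$ into cubes of side $N^{-1/(d+2)}$. On a cube $R$, put
$$\hat u=\frac{|D|}{N|R|}\sum_jY_j\,\mathbf 1_{X_j\in R}.$$
Let $\Omega_M$ be the event that $(W,Z)$ satisfies the conditions defining $\mathcal R(M)$. On this event, $u$ has bounded Lipschitz norm. Given $(W,Z)$, both the squared bias and the variance of $\hat u$ are then at most $C_MN^{-2/(d+2)}$. Thus
$$\mathbb E\big[\mathbf 1_{\Omega_M}\|\hat u-u\|_{L^2}^2\big]\le C_MN^{-2/(d+2)}.$$

Draw $(W',Z')$ from the conditional law of $(W,Z)$ given the data, conditionally independently of $(W,Z)$. Its joint law with the data is the same as that of $(W,Z)$. So the same bound holds for $\hat u-u'$ on the corresponding event $\Omega_M'$.

By the triangle inequality, Markov's inequality and (6.1),
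$$\limsup_{N\to\infty}\,\mathbb P\big(\|K-K'\|_\infty>N^{-a}\big)\le2\,\mathbb P(\Omega_M^c).$$
The probability on the left is the expectation in the statement. Let $M\to\infty$. ∎

### 6.3 Consequences for identification procedures

The procedure of [21] starts from a prior model and updates finitely many Karhunen–Loève coordinates. Suppose that the prior is one of those in Section 2.4, and that the remaining coordinates are kept. Under the hypotheses of Theorem 2, the law of the updated field is then identifiable from full-field observations. Discarding the remaining coordinates removes the small scales on which the proof rests.

For an isotropic Matérn germ, $s_h$ converges to a multiple of $|\xi|^{-d-2\alpha}$. The limit of the statistics (3.5) then gives $S_x$ up to a constant. In diffusion, at a point where $e(x)\neq0$, the form $\xi^TK(x)\xi$ is the only irreducible factor of the reduced denominator of $S_x$. The anisotropy can thus be read off without solving a forward problem.

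## 7 Conclusion

One load cannot identify a general matrix-valued coefficient or its law. For admissible random fields and a smooth load vanishing on no open set, one interior solution identifies the realization almost surely, through an inverse map that does not depend on the model. This holds for all 21 moduli of three-dimensional elasticity at every order $\alpha>0$, and for the conductivity matrix at every order $\alpha>1/3$. For a fixed model with $\alpha>1/3$ and a load without zeros, the identification is stable under noise.

Several questions are not settled here. The scalar factor in diffusion is not recovered for $\alpha\le1/3$, and we do not claim that this threshold is sharp. Plane elasticity is not covered, because $\Delta_K$ is then reducible. The roughest components of the germ must have the same spectral density. Finally, the exponent $\kappa$ is not explicit, and Theorem 4 concerns a field drawn from the prior rather than each fixed coefficient.

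## References

[1] G. S. Alberti, S. Sanna, M. Santacesaria, Inverse problems with a single random experiment, arXiv:2612.13517 (2026).

[2] G. Alessandrini, An identification problem for an elliptic equation in two variables, *Ann. Mat. Pura Appl.* 145 (1986), 265–295.

[3] R. Altmeyer, M. Reiß, Nonparametric estimation for linear SPDEs from local measurements, *Ann. Appl. Probab.* 31 (2021), 1–38.

[4] E. Anderes, S. Chatterjee, Consistent estimates of deformed isotropic Gaussian random fields on the plane, *Ann. Statist.* 37 (2009), 2324–2350.

[5] A. A. Bakr, L. W. Gelhar, A. L. Gutjahr, J. R. MacMillan, Stochastic analysis of spatial variability in subsurface flows 1, *Water Resour. Res.* 14 (1978), 263–271.

[6] G. Bal, F. Monard, G. Uhlmann, Reconstruction of a fully anisotropic elasticity tensor from knowledge of displacement fields, *SIAM J. Appl. Math.* 75 (2015), 2214–2231.

[7] G. Bal, G. Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, *Comm. Pure Appl. Math.* 66 (2013), 1629–1652.

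[8] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[9] A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, *SIAM J. Math. Anal.* 49 (2017), 1570–1592.

[10] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* 14 (1981), 209–246.

[11] C. I. Cârstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004 (2026).

[12] P. Constantin, W. E, E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, *Comm. Math. Phys.* 165 (1994), 207–209.

[13] M. V. de Hoop, J. Ilmavirta, M. Lassas, A. Várilly-Alvarado, Reconstruction of generic anisotropic stiffness tensors from partial data around one polarization, arXiv preprint (2023).

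[14] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* 98 (1989), 511–547.

[15] M. Giaquinta, L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[16] M. Gubinelli, Controlling rough paths, *J. Funct. Anal.* 216 (2004), 86–140.

[17] M. Hairer, N. S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, *Ann. Probab.* 41 (2013), 2544–2598.

[18] T. Józefiak, Ideals generated by minors of a symmetric matrix, *Comment. Math. Helv.* 53 (1978), 595–607.

[19] M. Lassas, L. Päivärinta, E. Saksman, Inverse scattering problem for a two dimensional random potential, *Comm. Math. Phys.* 279 (2008), 669–703.

[20] R. Nickl, *Bayesian Non-linear Statistical Inverse Problems*, EMS Press, 2023.

[21] A. Nouy, C. Soize, Random field representations for stochastic elliptic boundary value problems and statistical inverse problems, *European J. Appl. Math.* 25 (2014), 339–373.

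[22] C. Soize, Non-Gaussian positive-definite matrix-valued random fields for elliptic stochastic partial differential operators, *Comput. Methods Appl. Mech. Engrg.* 195 (2006), 26–64.
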